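# A least-squares proof of Kahalé's super-replication theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahalé showed that a nearly cheapest super-replicating portfolio, and an exactly calibrated model that certifies its cost, can be calculated in polynomial time. He assumes that the set of super-replicating portfolios has a polynomial-time separation routine and contains a known ball. He also assumes that perturbations of the market prices of a known size can be matched by models whose price for the derivative has a known lower bound. We give a short, self-contained proof under the same assumptions. The trial portfolios come from a ridge regression on the past answers of the routine, and the weights of the model come from its residuals. The proof uses neither the ellipsoid method nor linear programming, and rounding errors do not accumulate. The only algorithmic result we cite in it is that linear equations can be solved in polynomial time. The gain is in simplicity: our polynomial bound is weaker than those of standard cutting plane methods.

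Keywords: Model risk, robust hedging, convex programming, least squares, dual certificates.

## 1 Introduction

The seller of an exotic derivative can remove model risk by holding liquid derivatives that, together with trading in the underlying securities, dominate its payoff. Any model that reproduces the liquid prices gives a lower bound on the cost of such a hedge. The main result of (Kahalé 2012, Theorem 3.2 and Corollary 3.1) is that a hedge and a model whose prices differ by at most $\epsilon$ can be found in time polynomial in the input size and in $\ln(1/\epsilon)$. It requires a separation routine for the set of hedges, a known ball inside that set, and a quantitative stability condition on the market prices. We follow the 2012 version of that paper, a revision of which appeared as (Kahalé 2017). A proof has to answer three questions:

1. Which portfolios should be submitted to the routine?
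2. How should the models it returns be mixed?
3. Why do the numbers in the calculation remain short?

Kahalé answers the first and third questions by citing the ellipsoid method (Grötschel, Lovász and Schrijver 1981), and the second by solving a linear program. Dual weights can also be recovered from the ellipsoids themselves (Burrell and Todd 1985, Nemirovski, Onn and Rothblum 2010). This has been extended to other cutting plane methods and to inexact routines (Gladin, Gasnikov and Dvurechensky 2025, Dadush, Végh and Zambelli 2026). These approaches add a recovery argument to the analysis of a geometric algorithm. The method of simplices (Yamnitsky and Levin 1982) carries its weights along, but updates them recursively, so that their length must be controlled separately. Rescaling methods (Dunagan and Vempala 2008, Hoberg and Rothvoss 2017, Dadush, Végh and Zambelli 2020) alternate a first-order phase with a change of metric. The simple method of (Dadush, Hojny, Huiberts and Weltge 2023) has a bound polynomial in $1/\epsilon$ rather than in $\ln(1/\epsilon)$.

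This paper answers the three questions with a single regression. Its solution gives the next portfolio to test, and its normal equations give the weights. Its data are integer vectors multiplied by powers of 2, so it can be solved exactly at each step. The analysis of the regression, including bit lengths, takes less than a page. The rest of the proof translates portfolios into integer vectors and solves one more linear system to make the calibration exact.

Several ingredients are borrowed. The iteration and inequality A.4 are those of the second-order perceptron (Cesa-Bianchi, Conconi and Gentile 2005), recently used in another setting by Sakaue (2026). Giving each new constraint a prescribed leverage goes back to (Vaidya 1996); see also (Obozov and Gasnikov 2026). The determinant potential is that of the rescaling methods, and reading a dual solution off a least-squares residual is classical (Lawson and Hanson 1974). The passage to a cone and the form of the certificate follow (Dadush, Végh and Zambelli 2026), and the use of an inner ball to bound the weights follows (Nemirovski, Onn and Rothblum 2010). What we have not found elsewhere is the observation that joins them. If every leverage is of order $1/k$, then during $k^2$ steps all the residuals stay positive, while the determinant grows exponentially in $k$.

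Section 2 gives the definitions and the result on regression. Section 3 proves Kahalé's theorem, and section 4 concludes. Three proofs are given in the appendix.

## 2 Preliminaries

### 2.1 The modelling framework

We use the arbitrage-free market of (Kahalé 2012), with zero interest rates. The prices of the basic securities at time-steps $0,\ldots,m$ are vectors $X_0,\ldots,X_m$ defined on a set $\Omega$, with $X_0$ constant. A *gains function* is a sum $\sum_{i=1}^m\xi_i^T(X_i-X_{i-1})$ in which $\xi_i$ depends only on $X_0,\ldots,X_{i-1}$. A *financial derivative* is a real function on $\Omega$.

**Definition 2.1.** *A probability on $\Omega$ is risk-neutral if its support is finite and it gives every gains function zero expectation.*

The set $\mathbb P$ of risk-neutral probabilities is convex. The super-hedging cost of a derivative $\psi$ is $c(\psi)=\inf_g\sup_\Omega(\psi+g)$, the infimum being over gains functions. Since $E_P(\psi)=E_P(\psi+g)\le\sup_\Omega(\psi+g)$,

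$$E_P(\psi)\le c(\psi)\quad\text{for }P\in\mathbb P.\tag{2.1}$$

### 2.2 Convex programming

We write $\|\cdot\|$ for the Euclidean norm, $B(v,r)$ for a closed Euclidean ball, $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the vector of ones. A set is *well centered* if it contains a known ball and *well bounded* if it lies in one. To *calculate* a real number in polynomial time means to approximate it within any requested $\epsilon'>0$, in time polynomial in the input size and in $\ln(1/\epsilon')$. We use the fact that a nonsingular rational system of linear equations can be solved exactly in time polynomial in its binary length (Edmonds 1967).

**Definition 2.2** (Kahalé 2012)**.** *Let $D$ be a set of pairs $(a,b)\in\mathbb R^n\times\mathbb R$ with $\|a\|\ge1$. The set $C=\{x:a^Tx\ge b\text{ for all }(a,b)\in D\}$ is admissible if it has a polynomial-time routine of the following kind. On rational inputs $x$ and $\epsilon>0$, the routine either certifies that $x\in C$, or calculates a pair $(a,b)\in D$ with $a^Tx\le b+\epsilon$.*

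The next theorem takes the place of both the ellipsoid method and the dual linear program.

**Theorem 2.1.** *Let $n$ and $R$ be positive integers. Suppose that a procedure answers every query $y\in\mathbb Q^n$ with a nonzero vector $a\in\mathbb Z^n$ such that $\|a\|_\infty\le R$ and $a^Ty\le0$. The answer may depend on earlier queries. Then, after $t=O(n^2\ln^2(2nR))$ queries with answers $a_1,\ldots,a_t$, we can find positive rational weights $w_i$ of sum 1 such that*

$$\Big\|\sum_{i=1}^tw_ia_i\Big\|\le1.$$

*The length of the queries, and the time spent outside the procedure, are polynomial in $n$ and $\ln(2R)$.*

*Proof.* See the appendix. □

Each query is the minimizer of $\|y\|^2+\sum_i(1-z_i^Ty)^2$, where the $z_i$ are rescaled past answers. The normal equations of this regression read $\sum_i(1-z_i^Ty)z_i=y$. The rescaling keeps $y$ small and the residuals $1-z_i^Ty$ above $1/2$, while forcing the $z_i$ to grow exponentially. Dividing the normal equations by the total weight then gives the theorem.

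## 3 Calculation of the super-replicating price

We first state the convex program. We then find a model that is approximately calibrated, and finally one that is exactly calibrated.

### 3.1 Super-replication as a convex program

Let $\psi$ be the derivative to be hedged, and let $\phi=(\phi_1,\ldots,\phi_l)$, $l\ge1$, be liquid derivatives with price vector $\pi\in\mathbb Q^l$. A portfolio $x=(\beta,\gamma)\in\mathbb R^l\times\mathbb R$ holds $\beta_i$ units of $\phi_i$ and $\gamma$ bonds. At prices $p$ it costs

$$f_p(x)=\beta^Tp+\gamma.$$

The set of super-replicating portfolios and the super-replicating price are

$$V=\{(\beta,\gamma):c(\psi-\beta^T\phi)\le\gamma\},\qquad\pi_{\sup}=\inf_{x\in V}f_\pi(x).$$

By Eq. 2.1,

$$E_P(\psi)\le\beta^TE_P(\phi)+\gamma\quad\text{for }(\beta,\gamma)\in V\text{ and }P\in\mathbb P.\tag{3.1}$$

As in (Kahalé 2012, Section 3.1), admissibility of $V$ refers to these constraints, that is, to $D=\{((E_P(\phi),1),E_P(\psi)):P\in\mathbb P\}$. The following is Theorem 3.2 of that paper.

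**Theorem 3.1.** *Suppose that we are given $v\in\mathbb Q^{l+1}$ and rationals $r>0$, $\delta>0$ and $q$ such that:*

1. *$V$ is admissible and $B(v,r)\subseteq V$.*
2. *Each of the $2l$ vectors $\pi\pm\delta e_i$ equals $E_P(\phi)$ for some $P\in\mathbb P$ with $E_P(\psi)\ge q$.*

*Then $V'=\{x\in V:f_\pi(x)\le f_\pi(v)+1\}$ is admissible, well centered and well bounded, and $\pi_{\sup}=\inf_{x\in V'}f_\pi(x)$.*

*Proof.* See the appendix. □

We record two consequences of the assumptions. Let $\Pi=\{p:\|p-\pi\|_1\le\delta\}$, which is the convex hull of the vectors $\pi\pm\delta e_i$. Since $f_p(x)$ is affine in $p$, condition 2 and Eq. 3.1 give

$$f_p(x)\ge q\quad\text{for }x\in V\text{ and }p\in\Pi.\tag{3.2}$$

Next, let $P\in\mathbb P$, $a=(E_P(\phi),1)$, $b=E_P(\psi)$ and $s=a^Tv-b$. Eq. 3.1 at the point $v-ra/\|a\|$ gives $\|a\|_\infty\le\|a\|\le s/r$. Hence $|b|\le s+|a^Tv|\le s(1+\|v\|_1/r)$. Setting $\zeta=(1+(1+\|v\|_1)/r)\,(v,1)\in\mathbb Q^{l+2}$, we obtain

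$$\|h\|_\infty\le\zeta^Th\quad\text{for }h=(E_P(\phi),1,-E_P(\psi)).\tag{3.3}$$

The same inequality clearly holds for $h=(0,\ldots,0,1)$.

Finally, fix the integer

$$K=\big\lceil|q|+(1+\|\pi\|_1+\delta)(1+\|v\|_1)^2(1+1/r)\big\rceil.$$

It has polynomial length. All we need is that it is an upper bound on $1$, $|q|$ and $\|\zeta\|_1$, and on $\|p\|_\infty$ and $|f_p(v)|$ for $p\in\Pi$.

### 3.2 Calculation of a portfolio and a calibrated model

Theorem 2.1 yields a portfolio and a model that nearly matches any prescribed prices in $\Pi$.

**Proposition 3.1.** *Under the assumptions of theorem 3.1, let $p\in\Pi$ and $\eta\in(0,1]$ be rational. In polynomial time, and with $O(l^2\ln^2(2lK/\eta))$ calls to the routine for $V$, we can find a rational $\hat x\in V$ and a mixture $\hat P$ of probabilities returned by the routine, with explicit rational weights, such that*

$$\|E_{\hat P}(\phi)-p\|_\infty\le\eta\quad\text{and}\quad f_p(\hat x)\le E_{\hat P}(\psi)+\eta.$$

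*Proof.* See the appendix. □

We can now prove the main result, which is Corollary 3.1 of (Kahalé 2012).

**Theorem 3.2.** *Under the assumptions of theorem 3.1, for any rational $\epsilon>0$, we can calculate in polynomial time a portfolio $x^*=(\beta^*,\gamma^*)\in V'$ and $E_P(\psi)$, where $P$ is a risk-neutral probability with $E_P(\phi)=\pi$ and*

$$E_P(\psi)\le\pi_{\sup}\le\beta^{*T}\pi+\gamma^*\le E_P(\psi)+\epsilon.\tag{3.4}$$

*Moreover, $P$ is a mixture of probabilities returned by the routine for $V$, and its weights can be calculated in polynomial time.*

*Proof.* We may assume that $\epsilon\le1$. Set

$$\theta=\frac{\epsilon}{4K},\qquad\rho=\frac{\theta\delta}{l},\qquad\eta=\min\Big(\frac\epsilon2,\frac{\rho}{5l}\Big).$$

Surround $\pi$ by the price vectors $p_0=\pi-\rho\mathbf 1$ and $p_j=\pi+\rho e_j$, $1\le j\le l$. Each of them has the form $p_j=(1-\theta)\pi+\theta p_j'$ with $p_j'\in\Pi$. Proposition 3.1, applied to $p_j$ and $\eta$, gives a portfolio $x_j$ and a probability $P_j$. Let $x^*$ minimize $f_\pi$ among $v,x_0,\ldots,x_l$. Then $x^*\in V'$ and $f_\pi(x^*)\le K$. By Eq. 3.2, for $0\le j\le l$,

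$$E_{P_j}(\psi)\ge f_{p_j}(x_j)-\eta\ge(1-\theta)f_\pi(x^*)+\theta q-\eta\ge f_\pi(x^*)-2K\theta-\eta\ge f_\pi(x^*)-\epsilon.$$

Thus every mixture of the $P_j$ satisfies the last inequality of Eq. 3.4.

It remains to choose a calibrated mixture. Let $d_j=(E_{P_j}(\phi)-\pi)/\rho$, and let $G$ be the matrix with columns $d_1,\ldots,d_l$. The entries of $d_0+\mathbf 1$ and of $G-I$ are at most $1/(5l)$ in absolute value. In the operator norm induced by $\|\cdot\|_\infty$, we therefore have $\|G-I\|_\infty\le1/5$ and $\|G^{-1}\|_\infty\le5/4$. The solution $\alpha$ of $d_0+G\alpha=0$ satisfies

$$\|\alpha-\mathbf 1\|_\infty\le\tfrac54\big\|(d_0+\mathbf 1)+(G-I)\mathbf 1\big\|_\infty\le\tfrac12.$$

Its coordinates are positive, so

$$P=\frac{P_0+\sum_{j=1}^l\alpha_jP_j}{1+\sum_{j=1}^l\alpha_j}$$

is a risk-neutral probability, and $E_P(\phi)=\pi$ by the choice of $\alpha$. The first inequality of Eq. 3.4 now follows from Eq. 3.1, and the second from $x^*\in V$.

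The $d_j$ and the $E_{P_j}(\psi)$ can be calculated in polynomial time, being explicit rational combinations of the outputs of the routine and of $\pi$. An error of at most $\epsilon'\le1/(10l)$ in each entry of the $d_j$ keeps $\|G^{-1}\|_\infty\le10/7$, and so changes each $\alpha_j$ by at most $4l\epsilon'$. Hence $\alpha$, the weights of $P$ and $E_P(\psi)$ can be calculated in polynomial time as well. □

**Remark 3.1.** *The probabilities in condition 2 of theorem 3.1 need not be known, since the algorithm uses only $\delta$ and $q$. If the routine returns exact rational values, then the weights of $P$ and $E_P(\psi)$ are obtained exactly.*

**Remark 3.2.** *By definition, admissibility includes the statement that the constraints 3.1 describe $V$. This is automatic by the super-hedging duality of (Kahalé 2010). The proof of theorem 3.2 does not use that duality: it needs only the routine and the elementary inequality 3.1.*

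**Remark 3.3.** *For $\epsilon\le1$, the routine is called at $O(l^3L^2)$ portfolios, where $L=\ln(2lK(1+1/\delta)/\epsilon)$. The ellipsoid method and Vaidya's method have better bounds, and we do not claim to match them.*

## 4 Conclusion

We have proved Kahalé's theorem under its original assumptions: a separation routine, a known ball of super-replicating portfolios, and stability of the market prices with known constants. One ridge regression selects the portfolios to be tested and weights the models that are returned, and one further linear system makes the calibration exact. The separation routines that (Kahalé 2012) builds by backward induction can be used with this proof unchanged.

## A Proof of theorem 2.1

Let $k$ be the least positive integer such that

$$(1+nk^2R^2)^n<2^{k/8}.\tag{A.1}$$

Then $k\ge2$ and $k=O(n\ln(2nR))$. Start from $M_0=I$ and $s_0=y_0=0$. For $t=1,2,\ldots$, do the following.

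1. Query $y_{t-1}$ and let $a_t$ be the answer.
2. Set $z_t=\lambda_ta_t$, where $\lambda_t$ is the power of 2, with exponent in $\mathbb Z$, such that
$$\frac1{8k}<z_t^TM_{t-1}^{-1}z_t\le\frac1{2k}.\tag{A.2}$$
3. Set $M_t=M_{t-1}+z_tz_t^T$, $s_t=s_{t-1}+z_t$ and $y_t=M_t^{-1}s_t$.
4. Stop if $\lambda_1+\cdots+\lambda_t\ge k$.

Step 2 is possible because $a_t\neq0$. In the order of symmetric matrices, $M_t$ increases from $I$, and so $M_t^{-1}$ decreases.

*The algorithm stops within $k^2$ steps.* If it has not stopped at step $t$, then $\sum_{i\le t}\|z_i\|^2\le nk^2R^2$, and so

$$M_t\preceq(1+nk^2R^2)I.\tag{A.3}$$

On the other hand, $\det M_t=(1+z_t^TM_{t-1}^{-1}z_t)\det M_{t-1}$. Eqs. A.2, A.3 and A.1, with the inequality $(1+1/(8k))^{8k}\ge2$, give

$$\Big(1+\frac1{8k}\Big)^t\le\det M_t<2^{k/8}\le\Big(1+\frac1{8k}\Big)^{k^2}.$$

Hence $t<k^2$.

*The residuals give the weights.* Since $z_t^TM_{t-1}^{-1}s_{t-1}=\lambda_ta_t^Ty_{t-1}\le0$,

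$$s_t^TM_t^{-1}s_t\le(s_{t-1}+z_t)^TM_{t-1}^{-1}(s_{t-1}+z_t)\le s_{t-1}^TM_{t-1}^{-1}s_{t-1}+\frac1{2k}.\tag{A.4}$$

Now let $t\le k^2$ be the last step. By Eq. A.4,

$$\|y_t\|^2\le y_t^TM_ty_t=s_t^TM_t^{-1}s_t\le k/2.$$

For $i\le t$, the Cauchy-Schwarz inequality and Eq. A.2 give

$$(z_i^Ty_t)^2\le(z_i^TM_t^{-1}z_i)(s_t^TM_t^{-1}s_t)\le\frac1{2k}\cdot\frac k2=\frac14.$$

The numbers $\nu_i=\lambda_i(1-z_i^Ty_t)$ are therefore at least $\lambda_i/2$, and their sum is at least $k/2$. The equation $M_ty_t=s_t$ can be written as

$$\sum_{i=1}^t\nu_ia_i=y_t.$$

Thus the weights $w_i=\nu_i/\sum_j\nu_j$ satisfy $\|\sum_iw_ia_i\|\le\sqrt{k/2}\,/(k/2)\le1$.

*The numbers are short.* At every step $t$, Eq. A.3 holds for $M_{t-1}$, so Eq. A.2 gives $1/(8k)<\|z_t\|^2\le1+nk^2R^2$. As $1\le\|a_t\|^2\le nR^2$, the exponent of $\lambda_t$ is $O(\ln(2nkR))$ in absolute value, and it can be found by repeated doubling or halving. The entries of $M_t$ and $s_t$ are consequently dyadic rationals with $O(\ln(2nkR))$ bits. Each step solves two linear systems with such entries, which takes polynomial time. □

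## B Proof of proposition 3.1

Let $N=\lceil30K^3/\eta\rceil$. We apply theorem 2.1 with $n=l+2$ and $R=N+2$. Throughout, $\hat x$ denotes the cheapest portfolio at prices $p$ among $v$ and those certified so far to lie in $V$. By Eq. 3.2, $|f_p(\hat x)|\le K$.

*Answering a query.* Given $y=(y',\tau)\in\mathbb Q^{l+1}\times\mathbb Q$, we first choose a real vector $h$. If $\tau>0$, we run the routine on $x=y'/\tau$ with tolerance $1/N$. There are three cases.

- (a) If $\tau\le0$, let $h=(0,\ldots,0,1)$.
- (b) If the routine returns the constraint of a probability $Q$, let $h=(E_Q(\phi),1,-E_Q(\psi))$.
- (c) If the routine certifies that $x\in V$, update $\hat x$ and let $h=(-p,-1,f_p(\hat x))$.

In case (b) we have $h^Ty\le\tau/N$, and in the other two cases $h^Ty\le0$. So $h^Ty\le\|y\|_1/N$ in all cases.

We now round $h$. One of its coordinates is known to be $\pm1$. Calculate a rational $\tilde h$ that agrees with $h$ in that coordinate and satisfies $\|\tilde h-h\|_\infty\le1/(2N)$. Let $\sigma=N/\|\tilde h\|_\infty\le N$, and let $a'$ be $\sigma\tilde h$ with each coordinate rounded to a nearest integer. Then $\|a'\|_\infty=N$ and $\|a'-\sigma h\|_\infty\le1$. Our answer is

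$$a=a'-2\operatorname{sign}(y),$$

where the sign is taken coordinatewise. This integer vector is nonzero, $\|a\|_\infty\le N+2$, and

$$a^Ty\le\sigma h^Ty+\|y\|_1-2\|y\|_1\le0.$$

So theorem 2.1 applies. The queries have polynomial length, and hence each is answered in polynomial time.

*Reading off the model.* Let $w_i$ be the weights given by theorem 2.1, and let $h_i$ and $\sigma_i$ be the values of $h$ and $\sigma$ at the $i$-th query. Set $\mu_i=w_i\sigma_i$ and $S=\sum_i\mu_ih_i$. Since $\|a_i-\sigma_ih_i\|_\infty\le3$ and $\|\sigma_ih_i\|_\infty\ge N-1$,

$$\|S\|_\infty\le4\quad\text{and}\quad\sum_i\mu_i\|h_i\|_\infty\ge N-1.\tag{B.1}$$

Let $W$ and $W'$ be the sums of the $\mu_i$ over the queries of types (b) and (c), respectively. Coordinate $l+1$ of $S$ is $W-W'$, so $|W-W'|\le4$.

We claim that $W$ is large. In cases (a) and (b), $\|h\|_\infty\le\zeta^Th$ by Eq. 3.3 and the sentence after it. In case (c), $\|h\|_\infty\le K$ and $|\zeta^Th|\le K^2$, so $\|h\|_\infty\le\zeta^Th+2K^2$. Summing with the weights $\mu_i$ and using Eq. B.1,

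$$N-1\le\zeta^TS+2K^2W'\le4K+2K^2(W+4).$$

Thus $2K^2W\ge N-13K^2\ge16K^3/\eta$, that is, $W\ge8K/\eta$.

Let $\hat P$ be the mixture, with weights $\mu_i/W$, of the probabilities returned in the queries of type (b). The first $l$ coordinates of $S$ form the vector $WE_{\hat P}(\phi)-W'p$. Its last coordinate is at least $W'f_p(\hat x)-WE_{\hat P}(\psi)$, where $\hat x$ is the final portfolio, because $f_p(\hat x)$ never increases during the run. Replacing $W'$ by $W$ changes each of these quantities by at most $4K$. By Eq. B.1, both $\|E_{\hat P}(\phi)-p\|_\infty$ and $f_p(\hat x)-E_{\hat P}(\psi)$ are therefore at most $(4+4K)/W\le\eta$. □

## C Proof of theorem 3.1

This elementary argument is essentially Kahalé's. The portfolio $v$ lies in $V'$ and is cheaper than every element of $V\setminus V'$, so the two infima agree.

The set $V'$ is obtained by adding to $D$ the pair $(-(\pi,1),-f_\pi(v)-1)$, whose first component has norm at least 1. A routine for $V'$ tests this rational constraint exactly, returns it if it is violated, and otherwise calls the routine for $V$. Thus $V'$ is admissible.

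The ball with center $v$ and radius $\min(r,1/(1+\|\pi\|_1))$ lies in $V'$, so $V'$ is well centered.

Finally, let $x=(\beta,\gamma)\in V'$. Eq. 3.2 gives $-K\le f_\pi(x)\le K+1$ and $f_\pi(x)\pm\delta\beta_i\ge-K$. Hence

$$\|\beta\|_\infty\le(2K+1)/\delta\quad\text{and}\quad|\gamma|\le K+1+\|\pi\|_1(2K+1)/\delta,$$

and $V'$ is well bounded. □
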